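# An inverse square law for the consistency of trace norm minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether least squares with a trace norm penalty finds the rank of a matrix is decided by a condition involving both the design and the unknown singular vectors. In this paper, we characterize the designs for which this condition holds whatever the matrix. When entry $(i,j)$ is sampled with probability $\pi_{ij}$, it holds for all rank one matrices if and only if the numbers $\pi_{ij}^{-1/2}$ are distances in a metric space. It holds for all square matrices if and only if they are distances in a Euclidean space, and rank $r$ is governed by submatrices of size proportional to $r$. We also show that the same conditions govern matrix completion in growing dimension, with a vanishing fraction of observed entries.

## 1. Introduction

The trace norm is the standard convex penalty for estimating low rank matrices. Like the Lasso (Zhao and Yu, 2006), it may select too large a model even with unlimited data. Bach (2008) identified a matrix $\Lambda$ such that $\|\Lambda\|_2<1$ is sufficient, and $\|\Lambda\|_2\le 1$ is necessary, for estimating both a matrix and its rank. This criterion has been extended to large classes of penalties (Lee et al., 2015; Vaiter et al., 2018), and complemented by bounds on the rank when it fails (Fadili et al., 2018). However, $\Lambda$ depends on the singular vectors being estimated, so the criterion cannot be checked from the design.

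Guarantees that do not involve $\Lambda$ are known for multivariate regression and for nearly isotropic designs. McRae (2024) bounds the rank under a restricted isometry assumption, and his bound equals the true rank $r$ when the isometry constant is $O(r^{-1/2})$. For matrix completion with uniform sampling, Koltchinskii et al. (2011) recover the rank with a modified loss, and Chen et al. (2020) show that the usual estimate of an incoherent matrix is very nearly of rank $r$. For non-uniform sampling, results such as those of Klopp (2014) bound the error but not the rank.

In this paper, we consider a question which does not seem to have been asked: *for which designs is trace norm minimization rank consistent for every matrix, or for every matrix of a given rank?* In Section 4, we show that Bach's necessary condition holds for all square matrices exactly when ridge regression never increases the trace norm. When entries are sampled, this becomes an inverse square law: the rows and columns can be placed at points $a_i$ and $b_j$ of a Euclidean space so that
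$$\pi_{ij}=\frac{1}{\|a_i-b_j\|^2}.$$
For rank one matrices, the condition is the same with an arbitrary metric space. Such designs may be arbitrarily far from isotropic. We treat the weighted trace norm in Section 5, and in Section 6 we extend both sufficiency and necessity to large matrices with few observed entries.

## 2. Notations

For $M\in\mathbb R^{p\times q}$, we write $s_1(M)\ge s_2(M)\ge\cdots$ for the singular values, and $\|M\|_2$, $\|M\|_*$, $\|M\|_F$ for the spectral, trace and Frobenius norms. We set $\langle A,B\rangle=\operatorname{tr}A^\top B$, and $A\circ B$ is the entrywise product. Vectors carry the Euclidean norm. The letters $C,C_0,C_1$ stand for universal constants.

The generating matrix is written in bold. Its reduced singular value decomposition is $\mathbf W=\mathbf U\operatorname{Diag}(\mathbf s)\mathbf V^\top$, and $\mathbf U_\perp,\mathbf V_\perp$ are orthonormal complements of $\mathbf U,\mathbf V$. Recall that
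$$\partial\|\mathbf W\|_*=\{\mathbf U\mathbf V^\top+\mathbf U_\perp Z\mathbf V_\perp^\top:\ \|Z\|_2\le1\}=\{G:\ \|G\|_2\le 1,\ \langle G,\mathbf W\rangle=\|\mathbf W\|_*\}.$$

## 3. Trace norm minimization

Let $p,q\ge2$, let $\Sigma$ be a positive definite operator on $\mathbb R^{p\times q}$, and let $K=\Sigma^{-1}$. For $\lambda>0$, we denote by $\hat W$ the solution of
$$\min_W\ \tfrac12\langle W-\mathbf W,\Sigma(W-\mathbf W)\rangle-\langle E,W\rangle+\lambda\|W\|_*.\tag{1}$$
Penalized least squares on observations $z_k=\langle \mathbf W,M_k\rangle+\xi_k$ has this form, with $\Sigma$ the empirical second moment of the $M_k$ and $E=\frac1n\sum_k\xi_kM_k$. The least-squares estimate is $Y=\mathbf W+K(E)$. The solution of (1) is characterized by
$$\Sigma(\mathbf W-\hat W)+E=\lambda G,\quad\text{that is,}\quad Y=\hat W+\lambda K(G),\qquad G\in\partial\|\hat W\|_*.\tag{2}$$

### 3.1 Consistency conditions

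Statements about $\Lambda$ always refer to matrices $\mathbf W$ that are nonzero and rank deficient. For these, $\Lambda$ is the unique solution of
$$\mathbf U_\perp^\top K\big(\mathbf U\mathbf V^\top-\mathbf U_\perp\Lambda\mathbf V_\perp^\top\big)\mathbf V_\perp=0.\tag{3}$$
The *weak condition* is $\|\Lambda\|_2\le1$, and the *strict condition* is $\|\Lambda\|_2<1$.

Their meaning is given by Bach (2008, Section 4.3). Take i.i.d. observations with finite fourth moments, centered noise of constant positive conditional variance, and population second moment $\Sigma$. Under the strict condition, the estimate is consistent and rank consistent whenever $\lambda_n\to0$ and $n^{1/2}\lambda_n\to\infty$. If the weak condition fails, no sequence $\lambda_n$ gives both properties.

We will also use a non-asymptotic property. For $\varepsilon\in[0,1]$, we say that the design is **$(r,\varepsilon)$-safe** if
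$$\operatorname{rank}\hat W\le\operatorname{rank}\mathbf W\quad\text{whenever}\quad\operatorname{rank}\mathbf W\le r,\quad\lambda>0,\quad\|E\|_2\le\varepsilon\lambda.$$
The two notions are related as follows (proof in Appendix B.1).

**Proposition 1.** *If the design is $(r,\varepsilon)$-safe, then $\|\Lambda\|_2\le1-\varepsilon$ for all $\mathbf W$ of rank at most $r$.*

### 3.2 Sampling of entries

Our main special case is $\Sigma(W)=\Pi\circ W$, where $\Pi=(\pi_{ij})$ has positive entries. It arises when entry $(i,j)$ is observed with probability $\pi_{ij}$. We set
$$d_{ij}=\pi_{ij}^{-1/2},\qquad\rho=\max\pi_{ij},\qquad\kappa=\rho/\min\pi_{ij},$$
and we identify $K$ with the matrix $(d_{ij}^2)$, so that $K(W)=K\circ W$.

We call $\Pi$ **Euclidean** if $d_{ij}=\|a_i-b_j\|$ for some points of a Euclidean space. We call it **strictly Euclidean** if $d_{ij}^2=t+\|a_i-b_j\|^2$ with $t>0$, that is, if the rows and columns can be placed in two distinct parallel hyperplanes.

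We call $\Pi$ **metric** if the $d_{ij}$ are distances between points $a_i$ and $b_j$ of a metric space. By considering shortest paths, this is equivalent to
$$d_{ij}\le d_{ij'}+d_{i'j'}+d_{i'j}\qquad\text{for all }i,i',j,j'.\tag{4}$$
Equivalently $\theta\le1$, where
$$\theta=\max_{i,i',j,j'}\frac{|d_{ij}-d_{i'j}|}{d_{ij'}+d_{i'j'}}.$$
We call $\Pi$ **strictly metric** if $\theta<1$.

## 4. Consistency results

The results of this section may be summarized as follows:

a) for a general design on square matrices, the sign of one number decides consistency for all matrices (Section 4.1);

b) for sampled entries, this number is nonnegative exactly when $\Pi$ is Euclidean (Section 4.2);

c) for rank one matrices, "Euclidean" is replaced by "metric" (Section 4.3);

d) for rank $r$, what matters is whether the submatrices of size of order $r$ are Euclidean (Section 4.4).

### 4.1 General designs

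A triple $(u,v,G)$ is *aligned* if $\|u\|=\|v\|=\|G\|_2=1$ and $Gv=u$. This means that $G-uv^\top$ is a contraction from $v^\perp$ to $u^\perp$. The *margin* of a linear operator $K$ is
$$\gamma(K)=\min_{(u,v,G)\text{ aligned}}u^\top K(G)v=\min_{\|u\|=\|v\|=1}\Big[u^\top K(uv^\top)v-\big\|(I-uu^\top)K(uv^\top)(I-vv^\top)\big\|_*\Big].\tag{5}$$
We write $\gamma=\gamma(K)$ and $\Gamma=\max\{\|K(M)\|_2:\|M\|_2\le1\}$. The next theorem is proved in Appendix B.2.

**Theorem 2.** *The following are equivalent:*

1. *$\gamma\ge0$;*
2. *$s_i(\hat W)\le s_i(Y)$ for all $Y$, $\lambda$ and $i$;*
3. *the ridge estimate $(\Sigma+\tau I)^{-1}\Sigma(Y)$ has trace norm at most $\|Y\|_*$, for all $Y$ and $\tau>0$.*

*They imply the following two statements, and are equivalent to each of them when $p=q$:*

4. *the design is $(r,0)$-safe for every $r$;*
5. *the weak condition holds for every $\mathbf W$.*

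*If $\gamma>0$, the design is $(r,\gamma/\Gamma)$-safe for every $r$, and the strict condition holds for every $\mathbf W$. When $p=q$, the strict condition for every $\mathbf W$ implies $\gamma>0$.*

Since $\gamma$ is concave and positively homogeneous, the admissible inverse designs form a convex cone. The inequality $\gamma\ge0$ is a matrix version of diagonal dominance of the inverse Gram matrix, a known sufficient condition for the Lasso (see Tibshirani et al., 2012). The equivalence of 1 and 3 is an instance of the theorem of Lumer and Phillips (1961).

### 4.2 Sampled entries: all ranks

For entrywise multiplication, the margin is the value of a semidefinite program. The following lemma is an infinitesimal form of the description of contractive semigroups of Schur multipliers by Arhancet (2013, Section 5), in the tradition of Schoenberg (1938). Appendix B.3 gives a direct proof and deduces the theorem.

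**Lemma 3.** *For any real matrix $K$ acting entrywise, $\gamma(K)$ is the largest $t\in\mathbb R$ such that $K_{ij}=t+\|a_i-b_j\|^2$ for some points $a_i,b_j$ of a Euclidean space.*

**Theorem 4.** *If $\Pi$ is Euclidean, it is $(r,\varepsilon)$-safe for every $r$, with $\varepsilon=\rho\gamma/(9\kappa)$. Moreover, whenever $\|E\|_2\le\varepsilon\lambda$,*
$$\|\hat W-\mathbf W\|_2\le10\kappa\lambda/\rho.\tag{6}$$
*When $p=q$, the weak condition holds for every $\mathbf W$ if and only if $\Pi$ is Euclidean, and the strict condition holds for every $\mathbf W$ if and only if $\Pi$ is strictly Euclidean.*

For example, suppose that users rate nearby items more often, with $\pi_{ij}\propto(1+\|a_i-b_j\|^\alpha)^{-1}$. For $0<\alpha\le2$, the function $\|a-b\|^\alpha$ is a squared Euclidean distance (Schoenberg, 1938). We thus have rank consistency for every matrix and every placement of the points.

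For $\alpha>2$, place $a_1,b_2,a_2,b_1$ at $0,t,2t,3t$ on a line. Then (4) fails for large $t$, so the exponent two is critical.

### 4.3 Rank one

The following theorem, proved in Appendix B.4, holds for all $p$ and $q$.

**Theorem 5.** *The weak condition holds for every rank one matrix if and only if $\Pi$ is metric. The strict condition holds for every rank one matrix if and only if $\Pi$ is strictly metric.*

*A metric $\Pi$ is $(1,\varepsilon)$-safe with $\varepsilon=(1-\theta)/(5\kappa^{3/2})$, and (6) holds when $\operatorname{rank}\mathbf W\le1$ and $\|E\|_2\le\varepsilon\lambda$.*

In particular, every rank one matrix is estimated with the correct rank as soon as $\kappa<9$, in any dimension. Corollary 7 below shows that the constant 9 is sharp.

### 4.4 Intermediate ranks

Define the *local margin*
$$\eta_k=\rho\min_{|I|,|J|\le k}\gamma(K_{IJ})\le1,$$
where $K_{IJ}$ is the submatrix with rows in $I$ and columns in $J$. By Lemma 3, $\eta_k\ge0$ means that all submatrices of $\Pi$ with at most $k$ rows and columns are Euclidean. The next theorem is proved in Appendix B.5.

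**Theorem 6.** *Let $1\le r<\min\{p,q\}$.*

*(a) If $\varepsilon\ge 0$ and $\|\Lambda\|_2\le1-\varepsilon$ for all $\mathbf W$ of rank $r$, then $\eta_{r+1}\ge\varepsilon$. This applies in particular if $\Pi$ is $(r,\varepsilon)$-safe.*

*(b) If $\eta_k\ge\eta>0$ for some $k\ge C\kappa^5\eta^{-4}r$, then $\Pi$ is $(r,\varepsilon)$-safe with $\varepsilon=\frac1{30}\big(\frac{\eta}{9\kappa}\big)^2$. Moreover, (6) holds when $\operatorname{rank}\mathbf W\le r$ and $\|E\|_2\le\varepsilon\lambda$.*

For fixed $\kappa$ and $\eta$, the necessary size and the sufficient size differ by a constant factor, and neither depends on $p$ or $q$.

No finite rank forces the global condition. Take $K_{ij}=1+tH_{ij}$, where $H$ is a $p\times p$ Hadamard matrix and $t=1/(2\sqrt k)$. Then $\kappa\le3$, and $\eta_k\ge1/2$ by inequality (8) of Appendix A. On the other hand, constant vectors in (5) give $\gamma\le1+t-t(p-2)/\sqrt p$, which is negative for large $p$.

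## 5. Weighted version

To compensate for non-uniform sampling, Salakhutdinov and Srebro (2010) use the penalty $\|\operatorname{Diag}(\mu)^{1/2}W\operatorname{Diag}(\nu)^{1/2}\|_*$, with $\mu$ and $\nu$ the marginals of $\Pi$. We allow arbitrary positive weights. A change of variables gives back (1) with $\pi_{ij}$ replaced by $\pi_{ij}/(\mu_i\nu_j)$, and the consistency conditions refer to this new problem. We obtain the following (proof in Appendix B.6).

**Corollary 7.** *Let $p=q$. The weights $\mu,\nu$ give the weak condition for every $\mathbf W$ if and only if, for some points of a Euclidean space,*
$$\pi_{ij}=\frac{\mu_i\nu_j}{\|a_i-b_j\|^2}.$$
*For every $\kappa>9$, there is a $3\times3$ matrix $\Pi$ with ratio $\kappa$ such that, for every choice of weights, the weak condition fails at some rank one matrix.*

Weighting thus gives the weak condition for all matrices exactly when the sampling follows a gravity law, with the masses as weights.

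## 6. Growing dimensions

We now consider matrix completion proper, where the empirical design is singular. Let $N=\max\{p,q\}$ and $m=\rho N$. We make the following assumptions.

**(A1)** The variables $\Omega_{ij}$ and $Z_{ij}$ are all independent. Each $\Omega_{ij}$ is Bernoulli with mean $\pi_{ij}$, and each $Z_{ij}\in[-1,1]$ has mean $\mathbf W_{ij}$.

**(A2)** $m\ge\log N$.

The estimate, which does not use $\Pi$, is any solution of
$$\min_W\ \tfrac12\sum_{i,j}\Omega_{ij}(Z_{ij}-W_{ij})^2+\lambda\|W\|_*.\tag{7}$$
The following two theorems are proved in Appendices B.7 and B.8.

**Theorem 8.** *Assume (A1) and (A2), that $\Pi$ is $(r,\varepsilon)$-safe with $\varepsilon>0$, and that $\operatorname{rank}\mathbf W\le r$. With probability at least $1-1/N$, for all $\lambda\ge Cm^{3/4}/\varepsilon$, every solution of (7) has rank at most $\operatorname{rank}\mathbf W$.*

*If $\varepsilon$ is given by Theorem 4, 5 or 6(b), these solutions also satisfy (6). Their rank then equals $\operatorname{rank}\mathbf W$ if the nonzero singular values of $\mathbf W$ exceed $10\kappa\lambda/\rho$.*

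Apart from bounded entries, nothing is assumed about the coherence or the condition number of $\mathbf W$.

**Theorem 9.** *Let $P$ be a fixed positive $(r+1)\times(r+1)$ matrix that is not Euclidean, and fix $c>0$. Let $N\to\infty$ under (A2). Suppose there are disjoint row sets $I_1,\dots,I_{r+1}$ and disjoint column sets $J_1,\dots,J_{r+1}$, of common size $h\ge cN$, with $\pi_{ij}=\rho P_{ab}$ on $I_a\times J_b$.*

*Then there are $c_0>0$ and models satisfying (A1), in which $\mathbf W$ has rank $r$ and nonzero singular values of order $N$, with the following property. With probability tending to one, there is no $\lambda>0$ for which (7) has a solution with*
$$\operatorname{rank}\hat W\le r\qquad\text{and}\qquad\|\hat W-\mathbf W\|_F\le c_0N.$$

To compare the two theorems, suppose that the rows and columns fall into a fixed number of types, each of size of order $N$. Suppose also that $\pi_{ij}/\rho$ is a fixed function $P$ of the types. Repeating rows or columns changes none of $\rho\gamma$, $\theta$ and $\kappa$.

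If $P$ is strictly Euclidean, every matrix in (A1) whose nonzero singular values are of order $N$ is recovered with its exact rank and relative error $O(m^{-1/4})$. This needs only $O(N\log N)$ observations. If $P$ is not Euclidean, some such matrix is not recovered for any $\lambda$, even one chosen from the data (split types to make $P$ square). The same dichotomy holds for rank one matrices, with "metric" in place of "Euclidean".

## 7. Conclusion

We have characterized the designs for which the consistency conditions of trace norm minimization hold at every square matrix. For sampled entries, they are inverse square laws, in a Euclidean space for all ranks and in a metric space for rank one.

Several points remain open. Intermediate ranks are characterized only up to a constant factor in the size of the submatrices. For $p\ne q$, we obtain from the weak condition only that the square submatrices are Euclidean. We have not treated the noisy problem in the boundary cases $\gamma=0$ and $\theta=1$. Finally, Theorem 8 uses $\lambda$ of order $m^{3/4}$, whereas the best error rates use order $m^{1/2}$.

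## Appendix A. Tools

### A.1 Low rank matrices

**Lemma 10.** *Let $\ell_n\to0$ with $\ell_n>0$, and let $X_n\to\mathbf U\mathbf V^\top+\mathbf U_\perp Z\mathbf V_\perp^\top$. If $\mathbf W-\ell_nK(X_n)$ has rank at most $\operatorname{rank}\mathbf W$ for all $n$, then $Z=-\Lambda$.*

*Proof.* Write $\mathbf W-\ell_nK(X_n)$ in the bases $(\mathbf U,\mathbf U_\perp)$ and $(\mathbf V,\mathbf V_\perp)$. Its upper left block tends to $\operatorname{Diag}(\mathbf s)$, so the Schur complement of this block vanishes for large $n$. This complement is $-\ell_n\mathbf U_\perp^\top K(X_n)\mathbf V_\perp+O(\ell_n^2)$. Dividing by $\ell_n$ shows that $-Z$ solves (3). ∎

The next inequality is standard (see, e.g., Negahban and Wainwright, 2011).

**Lemma 11.** *If $\operatorname{rank}\mathbf W\le r$ and $\|E\|_2\le\lambda$, then $H=\hat W-\mathbf W$ satisfies $\langle H,\Sigma(H)\rangle\le3\lambda\sqrt r\,\|H\|_F$.*

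*Proof.* Let $H_\perp=(I-\mathbf U\mathbf U^\top)H(I-\mathbf V\mathbf V^\top)$. Monotonicity of the subdifferential gives $\langle G,H\rangle\ge\langle\mathbf U\mathbf V^\top,H\rangle+\|H_\perp\|_*$. Since $H-H_\perp$ has rank at most $2r$, we also have $\|H\|_*\le\sqrt{2r}\|H\|_F+\|H_\perp\|_*$. Insert both in $\langle H,\Sigma(H)\rangle=\langle E-\lambda G,H\rangle$. ∎

### A.2 Entrywise multiplication

Let $\|S\|_\circ=\max\{\|S\circ M\|_2:\|M\|_2\le1\}$. We use Schur's classical bound:
$$S_{ij}=\langle x_i,y_j\rangle\quad\Longrightarrow\quad\|S\|_\circ\le\max_i\|x_i\|\,\max_j\|y_j\|.\tag{8}$$
It follows from the Cauchy–Schwarz inequality and $u^\top(S\circ M)v=\sum_l(x^l\circ u)^\top M(y^l\circ v)$, where $x^l$ and $y^l$ collect the $l$-th coordinates of the points.

**Lemma 12.** *If $K_{ij}=\|a_i-b_j\|^2\le L$ for all $i,j$, then $\|K\|_\circ\le9L$.*

*Proof.* Translate the points so that $b_1=0$. Then $\|a_i\|\le\sqrt L$ and $\|b_j\|\le2\sqrt L$. Apply (8) to each term of $\|a_i\|^2+\|b_j\|^2-2\langle a_i,b_j\rangle$. ∎

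We also need a theorem of Cohen et al. (2016, Section 4), which extends Batson et al. (2012). Let $R\ge1$ and $\varepsilon\in(0,1/2)$. If $\|A\|_2^2\le3$ and $\|A\|_F^2\le3R$, there is a diagonal matrix $D$ with at most $C_0R/\varepsilon^2$ nonzero entries such that
$$\|(DA)^\top DA-A^\top A\|_2\le\varepsilon.$$

**Lemma 13.** *With $R$ and $\varepsilon$ as above, let $\|M\|_2\le1$, $\|M\|_F^2\le R$ and $k\ge C_0R/\varepsilon^2$. Then, for every $S$,*
$$\|S\circ M\|_2\le\frac{1+\varepsilon}{1-\varepsilon}\max_{|I|,|J|\le k}\|S_{IJ}\|_\circ.$$

*Proof.* We may assume $S\circ M\ne0$. Choose a unit vector $y$ such that $f=(S\circ M)y$ has norm $\|S\circ M\|_2$. Let $g$ be the vector of the norms of the rows of $M$. Apply the theorem to $A=[\,M,\ f/\|f\|,\ g/\sqrt R\,]$. The diagonal blocks give
$$\|DM\|_2^2\le1+\varepsilon,\qquad\|Df\|^2\ge(1-\varepsilon)\|f\|^2,\qquad\|DM\|_F^2=\|Dg\|^2\le(1+\varepsilon)R.$$
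Thus $M'=DM/\sqrt{1+\varepsilon}$ satisfies the same assumptions as $M$ and has at most $k$ nonzero rows. Since $S\circ(DM)=D(S\circ M)$,
$$\|S\circ M'\|_2\ge\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^{1/2}\|S\circ M\|_2.$$
Repeating the argument on the columns of $M'$ gives the result. ∎

### A.3 Random matrices

Let $X$ be a $p\times q$ matrix with independent centered entries, bounded by 2 in absolute value and of variance at most $\rho$. The bound of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13), applied to the symmetric dilation of $X$, gives $\mathbb P(\|X\|_2>C\sqrt m+t)\le2Ne^{-t^2/C}$. Under (A2), it follows that
$$\mathbb P\big(\|X\|_2>C_1\sqrt m\big)\le\frac1{2N}.\tag{9}$$

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Write $-\Lambda=\|\Lambda\|_2Z_0$ with $\|Z_0\|_2=1$, and take $E=\varepsilon\lambda\mathbf U_\perp Z_0\mathbf V_\perp^\top$. By (2), $\hat W=\mathbf W-\lambda K(G-E/\lambda)$, which tends to $\mathbf W$ as $\lambda\to0$. Along a subsequence, $G$ therefore tends to a subgradient $\mathbf U\mathbf V^\top+\mathbf U_\perp Z\mathbf V_\perp^\top$ at $\mathbf W$. Lemma 10 gives $Z-\varepsilon Z_0=-\Lambda$. Hence $\|\Lambda\|_2+\varepsilon=\|Z\|_2\le1$. ∎

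### B.2 Proof of Theorem 2

**Singular values.** Let $\hat W=U\operatorname{Diag}(s)V^\top$ be the reduced decomposition, and let $G$ be as in (2). For each unit vector $x$, the triple $(Ux,Vx,G)$ is aligned. Therefore
$$\|YVx\|\ge x^\top U^\top YVx\ge x^\top\operatorname{Diag}(s)x+\lambda\gamma.$$
For $i\le\operatorname{rank}\hat W$, let $x$ range over unit vectors supported on the first $i$ coordinates. The max-min formula gives $s_i(Y)\ge s_i(\hat W)+\lambda\gamma$. Thus, for all $i$,
$$s_i(\hat W)\le\max\{s_i(Y)-\lambda\gamma,\,0\}.\tag{10}$$
This proves $1\Rightarrow2$.

If $\gamma\ge0$ and $\|E\|_2\le\lambda\gamma/\Gamma$, then $\|Y-\mathbf W\|_2\le\lambda\gamma$. So (10) shows that the design is $(r,\gamma/\Gamma)$-safe for every $r$. With Proposition 1, this gives $1\Rightarrow4\Rightarrow5$, and the strict condition when $\gamma>0$.

For $2\Rightarrow1$, let $(u,v,G)$ be aligned and take $Y=uv^\top+\lambda K(G)$. Then $\hat W=uv^\top$ by (2), while $s_1(Y)=1+\lambda u^\top K(G)v+o(\lambda)$. Hence $u^\top K(G)v\ge0$.

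**Ridge regression.** The ridge estimate is $(I+\tau K)^{-1}(Y)$. This operator is self-adjoint, so it contracts the trace norm if and only if it contracts the spectral norm. Testing against a top singular pair of $W$ gives
$$\|W+\tau K(W)\|_2\ge(1+\tau\gamma)\|W\|_2,\tag{11}$$
so $1\Rightarrow3$.

Conversely, assume 3 and let $(u,v,G)$ be aligned. For $0<t<1$, the top singular value of $G_t=uv^\top+t(G-uv^\top)$ is simple. Hence
$$1\le\|G_t+\tau K(G_t)\|_2=1+\tau u^\top K(G_t)v+o(\tau).$$
Letting $\tau\to0$ and then $t\to1$ gives $\gamma\ge0$.

**The square case.** Let $(u,v,G)$ attain the minimum in (5). The spaces $v^\perp$ and $u^\perp$ have the same dimension, so a linear function on the contractions between them attains its minimum at an isometry. We may thus assume that $\mathbf W=G-uv^\top$ has $p-1$ singular values equal to one.

For this matrix, $\mathbf U\mathbf V^\top=\mathbf W$, $\mathbf U_\perp=u$ and $\mathbf V_\perp=v$. Equation (3) gives
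$$\Lambda=\frac{\gamma}{w}-1,\qquad w=u^\top K(uv^\top)v>0.\tag{12}$$
The weak condition at $\mathbf W$ forces $\gamma\ge0$, and the strict condition forces $\gamma>0$. ∎

### B.3 Proof of Lemma 3 and Theorem 4

Subtracting $t$ from every entry of $K$ subtracts $t$ from $\gamma(K)$. For the lemma, it thus suffices to show that $\gamma(K)\ge0$ if and only if $K$ lies in the set $\mathcal E$ of matrices $(\|a_i-b_j\|^2)$.

Let $(u,v,G)$ be aligned, $x\in\mathbb R^p$ and $y\in\mathbb R^q$. Since $Gv=u$ and $G^\top u=v$,
$$\sum_{i,j}(x_i-y_j)^2u_iG_{ij}v_j=\|x\circ u\|^2+\|y\circ v\|^2-2(x\circ u)^\top G(y\circ v)\ge0.$$
Summing over the coordinates of the points shows that $\gamma\ge0$ on $\mathcal E$.

The set $\mathcal E$ is a convex cone, as is seen by concatenating coordinates. It is closed, because the points may be taken in $\mathbb R^{p+q}$ with $b_1=0$, and are then bounded in terms of the distances. If $K\notin\mathcal E$, separation gives a matrix $\omega$ with $\langle\omega,K\rangle<0$ and $\sum\omega_{ij}(x_i-y_j)^2\ge0$ for all $x,y$. In terms of the row sums $\mu_i$ and column sums $\nu_j$ of $\omega$, this reads
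$$2x^\top\omega y\le\sum_i\mu_ix_i^2+\sum_j\nu_jy_j^2.$$
Hence $\mu,\nu\ge0$, and any row or column of $\omega$ with zero sum vanishes. We may therefore normalize the total sum of $\omega$ to one. Put $u_i=\sqrt{\mu_i}$, $v_j=\sqrt{\nu_j}$ and $G_{ij}=\omega_{ij}/(u_iv_j)$, with $0/0=0$. The last display gives $\|G\|_2\le1$, and $Gv=u$. This aligned triple has $u^\top(K\circ G)v=\langle\omega,K\rangle<0$, which proves Lemma 3.

If $\Pi$ is Euclidean, Lemma 12 gives $\Gamma\le9\kappa/\rho$. Theorem 4 now follows from Theorem 2 and Lemma 3. For (6), use $\hat W-\mathbf W=K(E-\lambda G)$ and $\varepsilon\le1/9$. ∎

We record a consequence of (3) for later use. If $\mathbf W$ is supported on $I\times J$ and is rank deficient there, then $\|\Lambda\|_2$ is the same for $\Pi$ and for $\Pi_{IJ}$. Indeed, the solution of (3) for the submatrix, padded with zeros, solves (3) for $\Pi$.

### B.4 Proof of Theorem 5

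**Necessity.** Suppose the weak condition holds at all rank one matrices. By Theorem 4 and the preceding remark, every $2\times2$ submatrix is Euclidean, which gives (4). Under the strict condition, these submatrices are strictly Euclidean. The path $a_i,b_{j'},a_{i'},b_j$ then passes three times between two parallel hyperplanes, so (4) is strict.

For sufficiency, assume $\theta\le1$ and set $\beta=(1-\theta)/\sqrt\kappa$. Let $W_0$ be the solution of (1) with $E=0$, and let $X=\Pi\circ(\mathbf W-W_0)/\lambda$. The first three steps show that, when $\mathbf W$ has rank one,
$$\operatorname{rank}W_0\le1\qquad\text{and}\qquad s_2(X)^2\le1-\beta.\tag{13}$$
Changing the signs of rows and columns, we may write $\mathbf W=fg^\top$ with $f,g\ge0$. Since $W_0$ is continuous in $\mathbf W$, we may assume $f,g>0$. If $\theta=0$, we replace it by a small positive number and pass to the limit.

For $\lambda\ge\lambda_0=\|\Pi\circ\mathbf W\|_2$, we have $W_0=0$ and $X$ is proportional to $1/\lambda$. It is therefore enough to treat $\lambda\le\lambda_0$.

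**Step 1: a candidate.** There are $s\ge0$ and unit vectors $u,v>0$ such that
$$\tilde X=\Pi\circ(fg^\top-suv^\top)/\lambda\quad\text{satisfies}\quad\tilde Xv=u,\quad\tilde X^\top u=v.$$
For $\lambda=\lambda_0$, take $s=0$ and use the Perron–Frobenius theorem. For $\lambda<\lambda_0$, minimize
$$\tfrac12\sum_{i,j}\pi_{ij}(f_ig_j-x_iy_j)^2+\tfrac\lambda2\big(\|x\|^2+\|y\|^2\big).$$
Taking absolute values does not increase this function, so there is a minimizer with $x,y\ge0$. It is nonzero because $\lambda<\lambda_0$. Stationarity gives
$$x_i\Big(\lambda+\sum_j\pi_{ij}y_j^2\Big)=f_i\sum_j\pi_{ij}g_jy_j$$
and the symmetric equation for $y$. Hence $x,y>0$. With $suv^\top=xy^\top$, these equations read $\tilde Xy=x$ and $\tilde X^\top x=y$. They imply $\|x\|=\|y\|$, and we normalize.

**Step 2: a three-point inequality.** Fix rows $i,i'$ and let $D=\sqrt\theta\,\min_j(d_{ij}+d_{i'j})$. For each column $j$, the lengths $d=d_{ij}$ and $d'=d_{i'j}$ satisfy
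$$|d-d'|\le\sqrt\theta\,D,\qquad D\le\sqrt\theta\,(d+d').$$
They form a triangle with $D$, and the cosine $c=(d^2+d'^2-D^2)/(2dd')$ satisfies $1-|c|\ge(1-\theta)D^2/(2dd')$. For real $t,t'$, we have
$$D^2tt'+(d^2t-d'^2t')(t-t')=d^2t^2+d'^2t'^2-2c\,dd'tt'\ge(1-|c|)(d^2t^2+d'^2t'^2).$$
Since $d/d'$ and $d'/d$ are at least $\kappa^{-1/2}$, we obtain
$$tt'+D^{-2}(d^2t-d'^2t')(t-t')\ge\tfrac\beta2(t^2+t'^2).\tag{14}$$
This is similar in spirit to the three-point symmetrization of Melnikov (1995).

**Step 3: positivity.** Let $t_{ij}=\tilde X_{ij}/(f_iv_j)$ and $\bar t_i=\sum_jv_j^2t_{ij}=u_i/f_i$. Then $\lambda d_{ij}^2t_{ij}=g_j/v_j-s\bar t_i$. Hence the difference
$$d_{ij}^2t_{ij}-d_{i'j}^2t_{i'j}=-\frac s\lambda(\bar t_i-\bar t_{i'})$$
does not depend on $j$. Averaging (14) with weights $v_j^2$ and using Jensen's inequality,
$$\sum_jv_j^2t_{ij}t_{i'j}\ge\frac{s}{\lambda D^2}(\bar t_i-\bar t_{i'})^2+\frac\beta2(\bar t_i^{\,2}+\bar t_{i'}^{\,2})\ge\beta\,\bar t_i\bar t_{i'}.$$
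Multiplying by $f_if_{i'}$ gives $(\tilde X\tilde X^\top)_{ii'}\ge\beta u_iu_{i'}$.

The symmetric matrix $\tilde X\tilde X^\top-\beta uu^\top$ thus has nonnegative entries. It has the positive eigenvector $u$, with eigenvalue $1-\beta$, so its spectral radius is $1-\beta$. It follows that $\|\tilde X-uv^\top\|_2^2\le1-\beta$, and $\tilde X$ is a subgradient at $suv^\top$. By (2), $W_0=suv^\top$ and $X=\tilde X$, which proves (13).

**Step 4: noise.** If $\beta=0$, then $\varepsilon=0$ and (13) suffices. Otherwise, let $\|E\|_2\le\varepsilon\lambda$ with $\varepsilon=\beta/(5\kappa)$, and put $H=\hat W-W_0$. By (2),
$$\Pi\circ H=E-\lambda(G-X).$$
Let $(u,v)$ be a top singular pair of $X$, and $H_\perp=(I-uu^\top)H(I-vv^\top)$. By (13), $s_2(X)\le1-\beta/2$. So $X$ remains a subgradient at $W_0$ after adding any map from $v^\perp$ to $u^\perp$ of norm at most $\beta/2$. Monotonicity gives $\langle G-X,H\rangle\ge\frac\beta2\|H_\perp\|_*$, and therefore
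$$\frac\rho\kappa\|H\|_F^2\le\varepsilon\lambda\big(\sqrt2\|H\|_F+\|H_\perp\|_*\big)-\frac{\beta\lambda}2\|H_\perp\|_*\le\sqrt2\,\varepsilon\lambda\|H\|_F.$$
Hence $\|G-X\|_2\le(1+\sqrt2\kappa)\varepsilon<\beta/2$. Thus $s_2(G)<1$ and $\operatorname{rank}\hat W\le1$.

If $\mathbf W=0$, then $\hat W=0$ since $\|E\|_2\le\lambda$. So $\Pi$ is $(1,\varepsilon)$-safe, and Proposition 1 gives the weak and strict conditions. Finally, Lemma 11 gives $\|\hat W-\mathbf W\|_F\le3\kappa\lambda/\rho$, which implies (6). ∎

### B.5 Proof of Theorem 6

**(a)** Apply (12) to an $(r+1)\times(r+1)$ submatrix, and pad the resulting matrix of rank $r$ with zeros. We get $\gamma(K_{IJ})\ge\varepsilon w\ge\varepsilon/\rho$. By Lemma 3, smaller submatrices have margins at least as large.

**(b)** Dividing $\Pi$, $E$ and $\lambda$ by $\rho$, we may assume $\rho=1$. Set
$$L=9\kappa,\qquad\beta=\eta/L,\qquad\tau=\eta/(2L^2),\qquad S_{ij}=1-\tau K_{ij},$$
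so that $\varepsilon=\beta^2/30$. For $|I|,|J|\le k$, Lemma 12 gives $\|K_{IJ}\|_\circ\le L$. Since $(1+\tau K_{ij})S_{ij}=1-\tau^2K_{ij}^2$, inequality (11) on the submatrix gives
$$\|S_{IJ}\|_\circ\le\frac{1+\tau^2L^2}{1+\tau\eta}=\frac{1+\beta^2/4}{1+\beta^2/2}\le1-\frac{\beta^2}6=1-5\varepsilon.$$

Let $F=G-E/\lambda$, so that $\mathbf W=\hat W+\lambda K\circ F$ and $\|F\|_2\le1+\varepsilon$. With $H=\hat W-\mathbf W$, Lemma 11 and $\|H\|_F^2\le\kappa\langle H,\Pi\circ H\rangle$ give
$$\lambda^2\|F\|_F^2=\|\Pi\circ H\|_F^2\le\langle H,\Pi\circ H\rangle\le9\kappa r\lambda^2.$$
For $C$ large enough, the assumption on $k$ lets us apply Lemma 13 to $F/(1+\varepsilon)$ with $R=9\kappa r$. We obtain
$$\|S\circ F\|_2\le\frac{(1+\varepsilon)^2}{1-\varepsilon}(1-5\varepsilon)\le1-\varepsilon,\qquad\|K\circ F\|_2\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,9\kappa\le10\kappa.$$
The second bound is (6).

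Now let $\hat W=U\operatorname{Diag}(s)V^\top$ be nonzero, and put $u=Ux$, $v=Vx$ for a unit vector $x$. Then $u^\top Fv\ge1-\varepsilon$, so
$$\tau\,u^\top(K\circ F)v=u^\top Fv-u^\top(S\circ F)v\ge0.$$
Thus $x^\top U^\top\mathbf WVx\ge x^\top\operatorname{Diag}(s)x>0$. The matrix $U^\top\mathbf WV$ is invertible, and $\operatorname{rank}\hat W\le\operatorname{rank}\mathbf W$. ∎

### B.6 Proof of Corollary 7

The first statement is Theorem 4 applied to $\pi_{ij}/(\mu_i\nu_j)$.

For the second, take $d_{ii}=\sqrt\kappa$ and $d_{ij}=1$ for $i\ne j$. The weighted lengths are $d_{ij}\sqrt{\mu_i\nu_j}$. Let $i'$ minimize $\mu$, and name the other two indices $i,j'$ so that $\nu_{j'}\le\nu_i$. With $j=i$, the left side of (4) is $\sqrt{\kappa\mu_i\nu_i}$, while the right side is at most $3\sqrt{\mu_i\nu_i}$. So the weighted design is not metric, and Theorem 5 applies. ∎

### B.7 Proof of Theorem 8

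We show that every solution of (7) solves (1) for a small $E$. The use of (8) to control the sampling error follows Heiman et al. (2014) and Bhojanapalli and Jain (2014).

By (9), with probability at least $1-1/N$, both $\Omega-\Pi$ and $\Omega\circ Z-\Pi\circ\mathbf W$ have spectral norm at most $C_1\sqrt m$. Every row and column of $\Omega$ then has Euclidean norm at most $(C_1+1)\sqrt m$, and so contains at most $(C_1+1)^2m$ ones.

Let $\hat W=U\operatorname{Diag}(s)V^\top$ solve (7), so that $\Omega\circ(Z-\hat W)=\lambda G$ with $G\in\partial\|\hat W\|_*$. Let $x_i$ and $y_j$ be the rows of $U\operatorname{Diag}(s)^{1/2}$ and $V\operatorname{Diag}(s)^{1/2}$. Then $\hat W_{ij}=\langle x_i,y_j\rangle$. Since $G\hat W^\top=U\operatorname{Diag}(s)U^\top$,
$$\lambda\|x_i\|^2=\sum_j\Omega_{ij}(Z_{ij}-\hat W_{ij})\hat W_{ij}\le\tfrac14\sum_j\Omega_{ij}Z_{ij}^2\le\tfrac14(C_1+1)^2m.$$
The same bound holds for $\lambda\|y_j\|^2$.

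The matrix $\hat W$ satisfies (2), for the design $\Pi$, with
$$E=(\Omega\circ Z-\Pi\circ\mathbf W)-(\Omega-\Pi)\circ\hat W.$$
By (8),
$$\|E\|_2\le C_1\sqrt m\,\Big(1+\frac{(C_1+1)^2m}{4\lambda}\Big).$$
Since $m\ge\log2$, this is at most $\varepsilon\lambda$ when $\lambda\ge Cm^{3/4}/\varepsilon$. Safety and (6) hold for every such $E$, including one that depends on $\hat W$. The last claim of the theorem follows from Weyl's inequality. ∎

### B.8 Proof of Theorem 9

By Lemma 3 and (12), there is an $(r+1)\times(r+1)$ matrix $W_0$ of rank $r$ with $\|\Lambda\|_2>1$ for the design $P$. Scale it to have entries in $[-1/2,1/2]$. Let $A$ and $B$ have the orthonormal columns $1_{I_a}/\sqrt h$ and $1_{J_b}/\sqrt h$, and write $\bar M=A^\top MB$ for any $M$. Take
$$\mathbf W=hAW_0B^\top,\qquad Z=\mathbf W+\Xi,$$
where the entries of $\Xi$ are independent and uniform on $\{-1/2,1/2\}$.

Let $n=\sum\Omega_{ij}$. For some $c_1>0$, the event
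$$\|\Omega-\Pi\|_2\le C_1\sqrt m,\quad\|\Omega\circ\Xi\|_2\le C_1\sqrt m,\quad n\ge c_1mN,\quad\|\overline{\Omega\circ\Xi}\|_F\le m^{1/4}$$
has probability tending to one. The first two bounds follow from (9). The last two follow from Chebyshev's inequality, since $\mathbb En\ge\rho h^2\min P_{ab}$ and the entries of $\overline{\Omega\circ\Xi}$ have variance at most $1/4$.

If the theorem fails for every $c_0$, there is a sequence of outcomes in these events, with $N\to\infty$, and of solutions $\hat W$ of rank at most $r$, such that $H=\hat W-\mathbf W$ has $\|H\|_F=o(N)$. Since $\operatorname{rank}H\le2r$, we also have $\|H\|_*=o(N)$. The optimality condition is
$$\lambda G=\Omega\circ\Xi-\Omega\circ H,\qquad G\in\partial\|\hat W\|_*.\tag{15}$$

We first bound $\lambda$ from below. Taking the inner product of (15) with $\Omega\circ\Xi$ and using $\|G\|_F\le\sqrt N$, we get
$$\tfrac12\lambda\sqrt{Nn}\ge\tfrac n4-C_1\sqrt m\,\|H\|_*=\tfrac n4-o(n).$$
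Hence $\sqrt m=O(\lambda)$.

Next we average over the blocks. Each entry of $\overline{(\Omega-\Pi)\circ H}$ is bounded in absolute value by $\|\Omega-\Pi\|_2\|H\|_*/h=o(\sqrt m)$. Also $\overline{\Pi\circ H}=\rho P\circ\bar H$. So (15) gives $\rho P\circ\bar H=-\lambda(\bar G+o(1))$. With $K_0=(1/P_{ab})$ and $\ell=\lambda/(\rho h)$, this reads
$$h^{-1}A^\top\hat WB=W_0-\ell\,K_0\circ(\bar G+o(1)).\tag{16}$$
The left side has rank at most $r$ and tends to $W_0$.

Finally, $\|\bar G\|_2\le1$ and
$$\langle\bar G,W_0\rangle=h^{-1}\langle G,\mathbf W\rangle\ge\|W_0\|_*-2\|H\|_*/h.$$
Along a subsequence, $\bar G$ thus tends to a subgradient at $W_0$. This limit is nonzero, so (16) forces $\ell\to0$. Lemma 10 then gives $\|\Lambda\|_2\le1$, a contradiction. ∎
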